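# Evolutionary Gradient Descent with Crossover for Non-convex Functions with Hidden Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolutionary gradient descent (EGD) adds a population, mutation and selection to gradient descent. Its guarantee is local, and whether crossover can improve it was left open. We propose chain crossover, a deterministic operator made of gradient steps and fixed convex combinations. Suppose that a smooth function, bounded below, is a sum of terms on $m$ unknown orthogonal subspaces, called blocks. Given $N$ parents, the operator matches, up to a controlled error, the best of the $N^m$ offspring that take each block from some parent. It never identifies the blocks, and its number of gradient evaluations depends on neither $m$ nor the dimension $d$. Adding mutation gives a global optimizer. Under quadratic growth with condition number $\kappa$, and for sufficiently weakly coupled blocks of dimension at most $k$, it finds an $\epsilon$-global minimizer with $(2\kappa)^{O(k)}\,\mathrm{polylog}(d/\epsilon)$ gradient evaluations. In contrast, for large $\kappa$ there is such a function on which gradient steps, selection and isotropic mutation at near-stationary points, as used by EGD, require $\min\{d^{\Omega(\kappa)},e^{\Omega(\sqrt d)}\}$ mutations.

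## 1 Introduction

A non-convex problem assembled from many small parts can have exponentially many local minima. If each of $m$ independent parts has two local minima, the whole problem has $2^m$. Escaping saddle points is then of little use, and so is restarting, because a single run must solve every part at once.

Evolutionary algorithms (EAs) address this situation by crossover, which is meant to collect good parts from different solutions [Holland, 1975]. This works when the encoding exposes the parts. Once the coordinates are rotated, coordinate-wise operators can lose their advantage [Salomon, 1996].

Gradient descent (GD) has the opposite strengths. It is unaffected by rotations, and one gradient evaluation improves all parts simultaneously. However, each part stays in the basin where it started.

Several algorithms combine the two approaches. Perturbed GD (PGD) [Jin *et al.*, 2017] uses random perturbations to leave saddle points. ESGD [Cui *et al.*, 2018] alternates gradient and evolution steps. Xue *et al.* [2021] proposed EGD, which mutates and selects within a population of GD runs, and analyzed its probability of reaching a second-order stationary point. They left crossover as future work. This raises the question of whether crossover can give GD a global search ability while keeping its efficiency in high dimensions.

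We answer this question positively for functions whose parts, called blocks, are hidden by an unknown rotation.

- For any smooth block-separable function bounded below, a new operator called chain crossover approximately selects the best parent *in every block simultaneously*. Its number of gradient evaluations is independent of the dimension and of the number and sizes of the blocks (Theorem 1).
- Under quadratic growth with condition number $\kappa$, the resulting algorithm CEGD finds a global minimizer to accuracy $\epsilon$ with $(2\kappa)^{O(k)}\,\mathrm{polylog}(d/\epsilon)$ gradient evaluations, where $k$ bounds the block dimension. The blocks may be coupled, up to a small threshold independent of $d$ (Theorem 2).
- For large $\kappa$, there is a function in this class with $k=1$ on which EGD needs $\min\{d^{\Omega(\kappa)},e^{\Omega(\sqrt d)}\}$ mutations, whereas CEGD needs $O(\kappa^{13}\log^2 d)$ gradient evaluations. The lower bound allows any selection rule and any mutation strengths, provided that mutation is isotropic and applied at near-stationary points (Theorem 3).

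## 2 Background

We write $\|\cdot\|$ for the Euclidean norm and $[N]$ for $\{1,\ldots,N\}$. The goal is to minimize $f:\mathbb R^d\to\mathbb R$, and $f^*$ denotes its infimum. A point $x$ is an $\epsilon$-global minimizer if $f(x)-f^*\le\epsilon$. We measure cost by the number of gradient evaluations.

**Assumption 1.** *The function $f$ is bounded below and $\ell$-gradient Lipschitz, i.e., $\|\nabla f(x)-\nabla f(y)\|\le\ell\|x-y\|$ for all $x,y$.*

**Assumption 2.** *There are $x^*$ and $\mu>0$ such that $f(x^*)=f^*$ and $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$.*

We call $\kappa=\ell/\mu\ge1$ the condition number. Assumption 2 is not needed for the analysis of crossover itself. It permits exponentially many local minima. For example, the Rastrigin function $\sum_i(x_i^2+10-10\cos2\pi x_i)$ satisfies both assumptions with $\mu=2$ and $\ell=2+40\pi^2$.

For an orthogonal decomposition $\mathbb R^d=V_1\oplus\cdots\oplus V_m$, we call each $V_b$ a block. Let $\Pi_b$ be the orthogonal projection onto $V_b$, and let $x_b=\Pi_bx$.

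**Definition 1.** *The function $f$ is separable over $V_1,\ldots,V_m$ if $f(x)=f^*+\sum_bu_b(x_b)$ for functions $u_b:V_b\to[0,\infty)$.*

**Definition 2.** *The function $f$ is $(k,\zeta)$-decomposable if there are an orthogonal decomposition with $\dim V_b\le k$ for all $b$, and numbers $J_{ba}\ge0$ with $\sum_{a\ne b}J_{ba}\le\zeta$ for all $b$, such that*

$$\|\Pi_b\nabla f(x)-\Pi_b\nabla f(y)\|\le\sum_{a\ne b}J_{ba}\|x_a-y_a\|\qquad\text{whenever }x_b=y_b.$$

Separable functions have $\zeta=0$. In general, it suffices that the $(b,a)$ block of the Hessian has norm at most $J_{ba}$ everywhere, so chains, lattices and dense weak couplings are allowed. Our algorithms are never given the decomposition.

We next review EGD, crossover, and coupled copies of GD.

### 2.1 Evolutionary Gradient Descent

EGD [Xue *et al.*, 2021] runs GD on each individual until its gradient is small. It then adds a vector drawn uniformly from a ball, resumes GD, and replaces some unsuccessful individuals by the best one. Its baseline, Multi-PGD, returns the best of several independent PGD runs. Both algorithms accept or reject a solution as a whole.

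### 2.2 Crossover and Hidden Blocks

Crossover provably helps on certain pseudo-Boolean functions [Jansen and Wegener, 2002; Watson and Jansen, 2007]. The closest precedent for our Theorem 1 is partition crossover [Tinós *et al.*, 2015], which returns the best of $2^m$ offspring but must be given the subfunctions and their variables. Optimal mixing [Thierens and Bosman, 2011] spends an evaluation on each candidate block. Differential grouping [Omidvar *et al.*, 2014] detects blocks that are aligned with the coordinates.

For rotated blocks, there are two standard approaches. One can recover the blocks by block-diagonalizing Hessians [Ba *et al.*, 2024], but forming one Hessian takes $d$ gradient evaluations. One can also use Langevin dynamics, which acts on all blocks in parallel, but its relaxation time is exponential in the ratio of barrier height to temperature [Holley *et al.*, 1989]. Rotated separable functions have also served as test cases for quantum optimizers [Leng *et al.*, 2023; Bharadwaj *et al.*, 2026]. To our knowledge, no earlier gradient bound for this class is both polylogarithmic in $d$ and polynomial in $\kappa$, even for $k=1$ and $\zeta=0$.

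### 2.3 Coupled Copies and Moving Fronts

Coupling copies of a local optimizer is an established technique [Suykens *et al.*, 2001; Zhang *et al.*, 2015]. When the copies lie on a line, the boundary between two phases tends to move so that the phase of lower energy expands. This effect is known in reaction-diffusion equations [Fife and McLeod, 1977], population genetics [Barton, 1979] and spatially coupled codes [Kudekar *et al.*, 2011].

We borrow this mechanism, together with the exponentially weighted energy used to study such fronts [Fife and McLeod, 1977; Risler, 2008]. Our contribution is to turn it into a crossover operator with a finite-time guarantee in every hidden block.

## 3 The CEGD Algorithm

Chain crossover, presented in Algorithm 1, maintains individuals $X_0,\ldots,X_n$ on a line. Given tolerances $\alpha,\beta\in(0,1/2]$, it uses

$$s=\Big\lceil\frac2{\alpha\beta}\Big\rceil,\quad c=\frac2{\alpha s^2},\quad\gamma=1-c,\quad n=\Big\lceil\frac{\ln(1/\alpha)}c\Big\rceil,\quad T=\Big\lceil\frac{13\ln(1/\beta)}c\Big\rceil.\tag{1}$$

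These choices give $cs\le\beta$, $c\le1/16$, $1/c\le4.5/(\alpha\beta^2)$ and $n\ge s$.

The parents take turns occupying the head $X_0$. When a new parent arrives, the line is shifted by $s$ places, and the vacated places interpolate between the new parent and the previous one.

The operator then runs $T$ generations. In each generation, every individual except the head takes a gradient step to a point $Y_j$. The population is then recombined by solving

$$X_j+\frac{s^2}2\Big(\frac{X_j-X_{j-1}}\gamma+X_j-X_{j+1}\Big)=Y_j,\qquad j\in[n],\tag{2}$$

where $X_0$ is fixed and $X_{n+1}$ stands for $X_n$. This tridiagonal system is strictly diagonally dominant, so it has a unique solution, computable in $O(nd)$ time. By the maximum principle, each new $X_j$ is a convex combination of $X_0,Y_1,\ldots,Y_n$. Its coefficients are scalars that do not depend on $f$.

**Algorithm 1** Chain Crossover

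**Input:** parents $x^{(1)},\ldots,x^{(N)}$
**Parameter:** $\ell$ and tolerances $\alpha,\beta$, with $s,\gamma,n,T$ from Eq. (1)
**Process:**

1. Set $X_j\leftarrow x^{(1)}$ for $j=0,\ldots,n$;
2. **for** $i=2:N$ **do**
3. &emsp;$(X_s,\ldots,X_n)\leftarrow(X_0,\ldots,X_{n-s})$;
4. &emsp;$X_j\leftarrow(1-j/s)\,x^{(i)}+(j/s)\,x^{(i-1)}$ for $j=0,\ldots,s-1$;
5. &emsp;**repeat** $T$ times
6. &emsp;&emsp;$Y_j\leftarrow X_j-\nabla f(X_j)/(2\ell)$ for $j\in[n]$;
7. &emsp;&emsp;Replace $X_1,\ldots,X_n$ by the solution of Eq. (2);
8. **return** $X_0,\ldots,X_n$ with weights $\pi_j=\gamma^j/\sum_{i=0}^n\gamma^i$.

Informally, recombination carries the material of the head down the line. In a block where the resident individuals are clearly better than the head, their gradients hold this flow back. In a block where they are clearly worse, they are washed out. The outcome is decided separately in each block, although no function values are compared.

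CEGD, presented in Algorithm 2, creates parents by Gaussian mutation and applies chain crossover to them. It averages several independent results and then halves the mutation strength.

**Algorithm 2** CEGD algorithm

**Parameter:** initial solution $x_{\rm init}$, radius $R$, block dimension $k$, and $\ell,N,\beta,M,H$
**Process:**

1. Set $x\leftarrow x_{\rm init}$ and $r\leftarrow R$;
2. **repeat** $H$ times
3. &emsp;**for** $l=1:M$ **do**
4. &emsp;&emsp;$x^{(i)}\leftarrow x+(r/\sqrt k)\,\xi^{(i)}$ with independent $\xi^{(i)}\sim\mathcal N(0,I_d)$, for $i\in[N]$;
5. &emsp;&emsp;Apply Algorithm 1 to these parents with tolerances $1/2$ and $\beta$;
6. &emsp;&emsp;$z^{(l)}\leftarrow\sum_j\pi_jX_j$;
7. &emsp;$x\leftarrow\frac1M\sum_lz^{(l)}$ and $r\leftarrow r/2$;
8. **return** $x$.

## 4 Theoretical Analysis

We first analyze chain crossover, and then the global convergence of CEGD.

### 4.1 Selection in Every Block

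**Theorem 1.** *Let $f$ satisfy Assumption 1 and be separable over blocks $V_1,\ldots,V_m$ of arbitrary dimensions. For any parents and any $\alpha,\beta\in(0,1/2]$, Algorithm 1 uses*

$$O\big(N\alpha^{-2}\beta^{-4}\ln(1/\alpha)\ln(1/\beta)\big)$$

*gradient evaluations, and its output satisfies, for every block $b$,*

$$\sum_{j=0}^n\pi_j\,u_b(\Pi_bX_j)\le\frac{\min_{i\in[N]}u_b(x_b^{(i)})}{(1-\alpha)^2}+4\beta B_b,\tag{3}$$

*where*

$$B_b=\sum_{i=1}^Nu_b(x_b^{(i)})+\ell\sum_{i=2}^N\|x_b^{(i)}-x_b^{(i-1)}\|^2.\tag{4}$$

*In particular, let $x_{\rm mix}$ be the best of the $N^m$ points that take each block from some parent. Then*

$$\min_jf(X_j)-f^*\le\frac{f(x_{\rm mix})-f^*}{(1-\alpha)^2}+4\beta\Big(\sum_{i=1}^N(f(x^{(i)})-f^*)+\ell\sum_{i=2}^N\|x^{(i)}-x^{(i-1)}\|^2\Big).$$

We analyze one block at a time, and allow errors in its gradient so that the analysis also covers coupled blocks. Fix a subspace $V_b$ and any $\ell$-gradient Lipschitz function $u=u_b:V_b\to[0,\infty)$. Let

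$$y_j=\Pi_bX_j,\quad\Delta_j=y_j-y_{j-1}\ \ (j\in[n]),\quad\Delta_{n+1}=0,\quad w_j=c\gamma^j,\quad K=\ell s^2.$$

Note that $2\ell/K=\alpha c$. The energy of the block is $E=P+S$, where

$$P=\sum_{j=0}^nw_ju(y_j),\qquad S=\frac K2\sum_{j=1}^nw_{j-1}\|\Delta_j\|^2.$$

For sequences indexed by $[n]$, write $\langle v,v'\rangle_w=\sum_{j=1}^nw_j\langle v_j,v_j'\rangle$, with norm $\|\cdot\|_w$. In this inner product, the gradient of $E$ with respect to $(y_1,\ldots,y_n)$ is

$$q_j=\nabla u(y_j)+K(\Delta_j/\gamma-\Delta_{j+1}).$$

The key fact is that the chain cannot be stationary while its energy is much larger than the value of the head. This is a gradient dominance inequality in the sense of Polyak [1963], and it holds however many local minima $u$ has.

**Lemma 1.** *Every configuration satisfies*

$$c\big((1-\alpha)E-u(y_0)\big)\le\frac{\|q\|_w^2}{2\ell}.$$

*Proof.* By smoothness and the definition of $q_j$, for $j\in[n]$,

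$$\begin{aligned}u(y_j)-u(y_{j-1})&\le\langle\nabla u(y_j),\Delta_j\rangle+\frac\ell2\|\Delta_j\|^2\\&=\langle q_j,\Delta_j\rangle-\frac K\gamma\|\Delta_j\|^2+K\langle\Delta_{j+1},\Delta_j\rangle+\frac\ell2\|\Delta_j\|^2\\&\le\frac{\|q_j\|^2}{2\ell}+\Big(\ell-\frac K\gamma+\frac K2\Big)\|\Delta_j\|^2+\frac K2\|\Delta_{j+1}\|^2.\end{aligned}$$

Multiply by $w_j$ and sum over $j\in[n]$. Since $w_j=\gamma w_{j-1}$, $w_0=c$ and $u(y_n)\ge0$, the left side is at least

$$P-cu(y_0)-\gamma P=c(P-u(y_0)).$$

On the right side, $\sum_{j=1}^nw_j\|\Delta_j\|^2=2\gamma S/K$ and $\sum_{j=1}^nw_j\|\Delta_{j+1}\|^2\le2S/K$. Thus the right side is at most

$$\frac{\|q\|_w^2}{2\ell}+\Big(\frac{2\ell}K-2+\gamma+1\Big)S=\frac{\|q\|_w^2}{2\ell}-c(1-\alpha)S.$$

The lemma follows because $P+(1-\alpha)S\ge(1-\alpha)E$. □

For a generation of Algorithm 1, let $e_j=\Pi_b\nabla f(X_j)-\nabla u(y_j)$ be the gradient error in line 6. Let $Z_b$ be the sum of $\|e\|_w^2/\ell$ over all generations.

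**Lemma 2.** *With $B_b$ as in Eq. (4), we have $E\le2B_b+Z_b$ at the start of every generation. At termination,*

$$E\le\frac{\min_iu(x_b^{(i)})}{1-\alpha}+2\beta B_b+Z_b.$$

*Proof.* We first consider one generation. A superscript $+$ denotes values after it, and $v_j=y_j^+-y_j$. The coefficients of Eq. (2) are scalars, so we may project it onto $V_b$. Multiplying the result by $2\ell$ gives

$$K(\Delta_j^+/\gamma-\Delta_{j+1}^+)=-2\ell v_j-\nabla u(y_j)-e_j.\tag{5}$$

The left side is the weighted gradient of the convex function $S$ at $y^+$. Hence

$$S^+-S\le-\langle2\ell v+\nabla u(y)+e,\,v\rangle_w.$$

Smoothness gives $P^+-P\le\langle\nabla u(y),v\rangle_w+\frac\ell2\|v\|_w^2$. Adding the two bounds,

$$E^+-E\le-\frac{3\ell}2\|v\|_w^2-\langle e,v\rangle_w\le-\ell\|v\|_w^2+\frac{\|e\|_w^2}{2\ell}.\tag{6}$$

By Eq. (5), $q_j^+=\nabla u(y_j^+)-\nabla u(y_j)-2\ell v_j-e_j$, so $\|q^+\|_w\le3\ell\|v\|_w+\|e\|_w$. Using $(a+a')^2\le\frac43a^2+4a'^2$ and then Eq. (6), we get

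$$\frac{\|q^+\|_w^2}{2\ell}\le6\ell\|v\|_w^2+\frac{2\|e\|_w^2}\ell\le6(E-E^+)+\frac{5\|e\|_w^2}\ell.$$

Let $\theta=u(y_0)/(1-\alpha)$. Lemma 1 applied to $y^+$ now yields

$$(6+c(1-\alpha))(E^+-\theta)\le6(E-\theta)+5\|e\|_w^2/\ell.$$

Write $a_+=\max\{a,0\}$. Since $1+c(1-\alpha)/6\ge1+c/12\ge\exp(c/13)$,

$$(E^+-\theta)_+\le\exp(-c/13)\,(E-\theta)_++\|e\|_w^2/\ell.\tag{7}$$

Next we consider the arrival of parent $i$ in lines 3–4. Each old term of $E$ is non-negative, and is either multiplied by $\gamma^s$ or discarded. Let $d_i=\|x_b^{(i)}-x_b^{(i-1)}\|$. Before weighting, each of the $s$ new terms of $S$ equals $\frac K2(d_i/s)^2=\ell d_i^2/2$. By smoothness, the new individuals satisfy

$$u(y_j)\le(1-j/s)\,u(x_b^{(i)})+(j/s)\,u(x_b^{(i-1)})+\ell d_i^2/8.$$

All weights are at most $c$, so the arrival increases $E$ by at most

$$I_i=c\Big(\frac{s+1}2u(x_b^{(i)})+\frac{s-1}2u(x_b^{(i-1)})+s\ell d_i^2\Big).$$

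Summing over the parents gives $\sum_{i\ge2}I_i\le csB_b\le\beta B_b$.

Initially, $E\le u(x_b^{(1)})$. By Eq. (6), before and after every generation,

$$E\le u(x_b^{(1)})+\beta B_b+Z_b.$$

This proves the first claim. It also proves the second claim when the minimum is attained at $i=1$.

Now fix $i\ge2$, and let $E_i$ be the energy just after parent $i$ arrives. Apply Eq. (7) to its $T$ generations, noting that $\exp(-cT/13)\le\beta$. Then apply Eq. (6) and the bounds $I_{i'}$ to all later steps. The final energy is at most

$$\frac{u(x_b^{(i)})}{1-\alpha}+\beta E_i+\sum_{i'>i}I_{i'}+Z',$$

where $Z'$ is the part of $Z_b$ incurred after parent $i$ arrives. We also have

$$E_i\le u(x_b^{(1)})+\sum_{2\le i'\le i}I_{i'}+Z_b-Z'.$$

Substituting this bound, and using $\beta\le1$ and $u(x_b^{(1)})\le B_b$, proves the second claim. □

*Proof of Theorem 1.* The algorithm uses $(N-1)nT$ gradient evaluations, which gives the stated cost. Each $u_b$ is $\ell$-gradient Lipschitz, and separability gives $Z_b=0$. Since $\sum_{j=0}^nw_j=1-\gamma^{n+1}\ge1-\alpha$, we have

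$$\sum_j\pi_ju_b(\Pi_bX_j)\le E/(1-\alpha).\tag{8}$$

Thus Eq. (3) follows from Lemma 2. For the last claim, sum Eq. (3) over the blocks, and note that a minimum is at most a weighted mean. □

**Remark 1.** *Suppose that a run of a local optimizer solves each block independently with probability $p$. Returning the best run, as Multi-PGD does, requires about $p^{-m}$ runs to solve all blocks. With only $N=\lceil p^{-1}\ln(m/\delta)\rceil$ runs, the point $x_{\rm mix}$ that chain crossover competes with solves all blocks with probability at least $1-\delta$.*

### 4.2 Global Convergence

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $f$ satisfy Assumptions 1 and 2, and be $(k,\zeta)$-decomposable with*

$$\zeta\le\mu\,(C\kappa)^{-k-4}.$$

*Let $\|x_{\rm init}-x^*\|\le R$, $\epsilon>0$ and $\delta\in(0,1)$. Set*

$$N=\big\lceil(140\sqrt\kappa)^{k+2}\big\rceil,\quad\beta=\frac1{16000\,\kappa N},\quad H=\max\Big\{1,\Big\lceil\log_4\frac{\ell dR^2}\epsilon\Big\rceil\Big\},\quad M=\Big\lceil\ln\frac{dH}\delta\Big\rceil.$$

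*Then CEGD returns an $\epsilon$-global minimizer with probability at least $1-\delta$, using at most*

$$(C\kappa)^{5k/2+10}\cdot HM$$

*gradient evaluations and no function values.*

*Proof.* By Eq. (1) with $\alpha=1/2$, we have $n=O(\beta^{-2})$ and $T=O(\beta^{-2}\ln(1/\beta))$. Also, $\ln(1/\beta)=O(k\kappa)$. One call of Algorithm 1 therefore costs $O(kN^5\kappa^5)$ gradient evaluations, which is at most $(C\kappa)^{5k/2+10}$ for large $C$. There are $HM$ calls.

Similarly, $2NT/(\beta\kappa)=O(kN^4\kappa^3)$ is at most $(C\kappa)^{2k+8}$ for large $C$. The assumption on $\zeta$ thus gives

$$\frac{2NT\zeta^2}{\ell\mu}\le\beta.\tag{9}$$

We will show that each iteration of the outer loop halves the distance bound in every block. Condition on the past, and suppose that $\|x_b-x_b^*\|\le r$ for all $b$. This holds initially. Consider one execution of lines 4–6, with result $z$.

For $y\in V_b$, define $u_b(y)=f(x^*-x_b^*+y)-f^*$. This function is $\ell$-gradient Lipschitz, and

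$$\frac\mu2\|y-x_b^*\|^2\le u_b(y)\le\frac\ell2\|y-x_b^*\|^2.\tag{10}$$

For a fixed block $b$, let $D_i=\|x_b^{(i)}-x_b^*\|^2$ and $D_{\min}=\min_iD_i$. Jensen's inequality, Eqs. (8) and (10), and Lemma 2 give

$$\|z_b-x_b^*\|^2\le\frac{4E}\mu\le4\kappa D_{\min}+\frac{8\beta B_b+4Z_b}\mu.\tag{11}$$

We bound the three terms in the norm $\|W\|_\psi=\inf\{a>0:\mathbb E\exp(|W|/a)\le2\}$ [Vershynin, 2018]. In this norm, the constant $1$ has size $1/\ln2$, a squared standard Gaussian has size $8/3$, and an exponential variable of mean $a$ has size $2a$.

**The term $B_b$.** Since $D_i\le2r^2+2r^2\|\xi_b^{(i)}\|^2/k$ and $\dim V_b\le k$, we have $\|D_i\|_\psi\le9r^2$. Eqs. (4) and (10) give $B_b\le4.5\,\ell\sum_iD_i$. Hence

$$\|B_b\|_\psi\le41N\ell r^2.\tag{12}$$

**The term $D_{\min}$.** Let $t=1/(14\sqrt\kappa)$, $p=(t/10)^k$ and $k'=\dim V_b$. The ball of radius $tr$ around $x_b^*$ in $V_b$ contains a cube of side $2tr/\sqrt k$, and lies within distance $2r$ of $x_b$. On this ball, the density of $x_b^{(i)}$ is at least $(k/(2\pi r^2))^{k'/2}e^{-2k}$. Therefore

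$$\Pr[D_i\le t^2r^2]\ge\big(t\sqrt{2/\pi}\big)^{k'}e^{-2k}\ge p.$$

It follows that $\Pr[D_i>a]\le\exp(-pa/(18r^2))$ for all $a\ge t^2r^2$. For $a\le18r^2$, this follows from the bound $1-p$. For $a>18r^2$, it follows from $\Pr[D_i>a]\le2\exp(-a/(9r^2))$.

The $D_i$ are independent and $N\ge100/(pt^2)$. Thus $(D_{\min}-t^2r^2)_+$ is stochastically dominated by an exponential variable of mean $0.18\,t^2r^2$, and

$$\|D_{\min}\|_\psi\le2t^2r^2.\tag{13}$$

**The term $Z_b$.** Apply Definition 2 to the points $X_j$ and $x^*-x_b^*+\Pi_bX_j$. By the Cauchy–Schwarz inequality and Eq. (10), the gradient error in block $b$ satisfies

$$\|e_j\|^2\le\zeta\sum_{a\ne b}J_{ba}\|\Pi_aX_j-x_a^*\|^2\le\frac{2\zeta}\mu\sum_{a\ne b}J_{ba}\,u_a(\Pi_aX_j).$$

Sum with weights $w_j$, and then over at most $NT$ generations. The first claim of Lemma 2, applied to each block $a$, gives

$$Z_b\le\frac{2NT\zeta}{\ell\mu}\sum_{a\ne b}J_{ba}(2B_a+Z_a).$$

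Every individual is a Lipschitz function of the Gaussian vectors. Hence each $Z_b$ grows at most quadratically in them, and $\bar Z=\max_b\|Z_b\|_\psi$ is finite. Eqs. (9) and (12) yield $\bar Z\le\beta(82N\ell r^2+\bar Z)$. As $\beta\le1/2$,

$$\bar Z\le164\,\beta N\ell r^2.\tag{14}$$

Substituting Eqs. (12)–(14) into Eq. (11), we obtain

$$\big\|\,\|z_b-x_b^*\|^2\,\big\|_\psi\le(8\kappa t^2+984\,\beta\kappa N)\,r^2\le r^2/8.$$

The new solution $x^+$ is the mean of $M$ independent copies of $z$. By convexity and Markov's inequality,

$$\Pr\big[\|x_b^+-x_b^*\|>r/2\big]\le\Pr\Big[\frac8{r^2}\sum_{l=1}^M\|z_b^{(l)}-x_b^*\|^2>2M\Big]\le2^Me^{-2M}\le e^{-M}.$$

A union bound over at most $d$ blocks and $H$ iterations bounds the total failure probability by $\delta$. If no failure occurs, the output satisfies $\|x-x^*\|^2\le dR^24^{-H}$. Therefore $f(x)-f^*\le\frac\ell2\|x-x^*\|^2\le\epsilon$. □

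**Remark 2.** *For fixed $k$, $\ell$, $\mu$ and $\delta$, and for $R$ and $1/\epsilon$ polynomial in $d$, CEGD uses $O(\log^2d)$ gradient evaluations. This is exponentially fewer than the $d$ evaluations needed to form one Hessian.*

## 5 Lower Bounds on Synthetic Functions

We now use two explicit families of functions to examine the roles of crossover and of the block dimension.

### 5.1 Influence of Crossover

**Definition 3.** *A mutation-selection algorithm maintains a pool of solutions, initially $\{x_{\rm init}\}$. It repeatedly adds one of the following points:*

*(1) $x-\eta\nabla f(x)$, where $x$ is in the pool and $0\le\eta\le1/\ell$;*

*(2) $x+\varrho\omega$, where $x$ is in the pool, $\|\nabla f(x)\|<1$, $\varrho>0$, and $\omega$ is a fresh uniformly random unit vector.*

*The choices of $x$, $\eta$ and $\varrho$ may be random, and may depend arbitrarily on $f$ and the history.*

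This class contains PGD, Multi-PGD and EGD with learning rate at most $1/\ell$ and gradient tolerance below $1$, when started from $x_{\rm init}$. The population size and mutation strengths are unrestricted. The point $x_{\rm init}$ below is stationary, so isotropic random initialization around it is also covered.

**Theorem 3.** *There are absolute constants $c_0,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$ and $d\ge4$. There are a $(1,0)$-decomposable function $f$ and a point $x_{\rm init}$ with $\|x_{\rm init}-x^*\|\le\sqrt{\kappa d}$, where $f$ satisfies Assumptions 1 and 2 with condition number $\kappa$ and has a Lipschitz Hessian. On this instance, any mutation-selection algorithm with at most $Q$ mutations finds a point with $f(x)-f^*<\lfloor d/4\rfloor$ with probability at most*

$$Q\big(d^{-c_0\kappa}+3e^{-\sqrt d/32}\big).$$

*Proof.* Let $A=\sqrt{\kappa/24}$ and $\lambda=(A-3)/12$. Choose $\kappa_0$ so that $\lambda\ge3$. Fix a $C^\infty$ function $h$ with $|h'|\le24A$ such that

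- $h(t)=24At$ for $t\le1/2$;
- $h(t)\ge-2$ for $1/2\le t\le2$;
- $-2\le h(t)\le-1$ for $2\le t\le A-1$;
- $h(t)=t-A$ for $t\ge A-1$.

Let $g(t)=\int_0^th$, $f(x)=\sum_{i=1}^dg(x_i)$ and $x_{\rm init}=(A,\ldots,A)$. Each coordinate has a narrow global basin around $0$ and a wide local basin around $A$. The argument below is unchanged if the instance is rotated.

For $t\le1/2$, we have $g(t)=12At^2$. For $t\ge1/2$, we have $g(t)\ge A+(t-A)_+^2/2$. In both cases, $g(t)\ge t^2/(2A)$. Thus the assumptions hold with $x^*=0$, $f^*=0$, $\ell=24A$ and $\mu=1/A$. The Hessian is Lipschitz because $h''$ has compact support.

Call a coordinate *trapped* if it is at least $2$, and *free* otherwise. Let $F(x)$ be the number of free coordinates, and let $F_0=\lceil3d/4\rceil$. If $F(x)\le F_0$, then $f(x)\ge A\lfloor d/4\rfloor$. Since $F(x_{\rm init})=0$, it suffices to bound the probability that a parent with $F\le F_0$ produces a child with $F>F_0$.

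A gradient step cannot do so. The map $t\mapsto t-\eta h(t)$ is non-decreasing and $h(2)<0$, so trapped coordinates remain trapped.

Now consider a mutation. Because $\|\nabla f(x)\|<1$, every free coordinate exceeds $-1$, and every trapped coordinate exceeds $A-1$. Write $\omega=\xi/\|\xi\|$ with $\xi\sim\mathcal N(0,I_d)$, and let $\sigma=\varrho/\sqrt d$ and $a=6/\sigma$. By the Chernoff bound for $\chi^2$ variables, $\varrho/\|\xi\|\in[\sigma/2,2\sigma]$ except with probability at most $2e^{-d/4}$. On this event:

- a free coordinate becomes trapped if $\xi_i\ge a$;
- a trapped coordinate remains trapped if $\xi_i\ge-\lambda a$.

Let $p=\Pr[\xi_1\ge a]$ and $p'=\Pr[\xi_1\ge\lambda a]$, so that $p'\le p\le1-p$. On the above event, the number of free coordinates of the child is at most a sum of independent Bernoulli variables. Of these, $F(x)$ have mean $1-p$ and the rest have mean $p'$.

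As $F(x)\le F_0$, this sum is stochastically dominated by $F_0-L+G$, where $L\sim\mathrm{Bin}(F_0,p)$ and $G\sim\mathrm{Bin}(d-F_0,p')$ are independent. It remains to bound $\Pr[G>L]$.

If $a^2>\frac12\ln d$, then

$$\Pr[G>L]\le dp'\le d\exp(-\lambda^2a^2/2)\le d^{1-\lambda^2/4}.$$

If $a^2\le\frac12\ln d$, then $(a+t)^2/2\le a^2+t^2$ gives

$$p\ge\frac{e^{-a^2}}{\sqrt{2\pi}}\int_0^\infty e^{-t^2}dt\ge\frac1{4\sqrt d}.$$

In this case,

$$\Pr[G>L]\le\mathbb E\,2^{G-L}=(1+p')^{d-F_0}(1-p/2)^{F_0}\le e^{-dp/8}\le e^{-\sqrt d/32}.$$

Finally, $\lambda^2/4-1\ge c_0\kappa$ for an absolute constant $c_0>0$. A union bound over the $Q$ mutations completes the proof. □

On the same instance, Theorem 2 shows that CEGD reaches $f(x)-f^*\le1/2$ with probability at least $2/3$ using $O(\kappa^{13}\log^2d)$ gradient evaluations. Comparing the two bounds gives the following.

**Remark 3.** *For constant success probability on this family:*

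*(1) if $\kappa$ is a large constant, CEGD needs $O(\log^2d)$ gradient evaluations, while EGD needs $d^{\Omega(\kappa)}$ mutations;*

*(2) if $\kappa=\sqrt d$, CEGD has polynomial cost, while EGD needs $e^{\Omega(\sqrt d)}$ mutations.*

### 5.2 Influence of the Block Dimension

The factor $\kappa^{O(k)}$ in Theorem 2 is necessary, up to the constant in the exponent.

**Proposition 1.** *Let $\kappa\ge40$ and $d=k$. Suppose that an algorithm makes at most $Q$ value and gradient queries, and finds a $\frac12$-global minimizer with probability at least $1/2$ for every function that satisfies Assumptions 1 and 2 with $\mu=1/5$, $\ell=\kappa/5$ and $\|x^*\|\le1$. Then $Q+1\ge\frac12(\kappa/40)^{k/2}$.*

*Proof.* We use the standard argument of hiding a small well. Let $t=\sqrt{40/\kappa}\le1$, draw $v$ uniformly from the unit ball, and set

$$f(x)=1+(\|x\|-2)_+^2-\big(1-\|x-v\|^2/t^2\big)_+^2.$$

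The two non-constant terms are nonzero on disjoint sets, and their gradients are Lipschitz with constants $2$ and $8/t^2$. Hence $\ell=8/t^2=\kappa/5$ is valid.

If $\|x-v\|\le t$, then $f(x)\ge\|x-v\|^2/t^2$. Otherwise, $f(x)\ge1$ and

$$\|x-v\|^2\le\big(3+(\|x\|-2)_+\big)^2\le10f(x).$$

Thus Assumption 2 holds with $x^*=v$ and $\mu=1/5$.

Run the algorithm on the function without the last term. Its queries and output are then independent of $v$, and each lies within distance $t$ of $v$ with probability at most $t^k$. If none does, the algorithm behaves identically on $f$ and fails. Therefore $(Q+1)t^k\ge1/2$. □

## 6 Conclusion

We have shown that gradient steps and fixed convex combinations can perform approximate selection in all hidden blocks of a separable function at once. Under quadratic growth and weak coupling between small blocks, this gives global convergence with a number of gradient evaluations polylogarithmic in the dimension. On the same class, the mutation and selection scheme of EGD can be exponentially slower.

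Our results are theoretical. The constants and exponents are large and have not been optimized, and the admissible coupling is small. The exponent of $\kappa$ lies between $k/2$ and $5k/2+O(1)$, and its exact value remains open. Other open questions are whether similar guarantees hold for non-orthogonal blocks, or for strongly coupled blocks with a sparse interaction graph.
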